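\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{notation}{Notation}
\newtheorem*{disc}{Discussion}
\newtheorem*{question}{Question}

\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Undecidable Extremes of Information Combining}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many bounds for sparse-graph codes say that an entropy expression built from check node convolutions is extremal at the binary symmetric channel (BSC) or at the binary erasure channel (BEC). We ask whether an algorithm can recognize the true statements of this kind. Fix any entropy strictly between $0$ and $1$. We prove that it is undecidable whether the BSC minimizes a given integer polynomial expression in three binary memoryless symmetric channels of that entropy, even for polynomials of some fixed bounded degree. The same holds for the Bhattacharyya functional. Maximization by the BEC is undecidable for four channels if the coefficients may involve two explicit constants; at Bhattacharyya parameter $1/5$, integer coefficients suffice. As an application, for three channels and some fixed degree, no bound on the number of mass points suffices to test whether the BSC is extremal.
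\end{abstract}

\section{Setting}
When a low-density parity-check (LDPC) code is decoded by belief propagation, each check node merges independent observations of several bits into an observation of their parity. On densities, this step is the check node convolution $\boxtimes$. We refer to \cite{mct} for the background.

The study of extremes of information combining began with Land, Huettinger, Hoeher and Huber \cite{land} and with Sutskover, Shamai and Ziv \cite{ssz05}. They showed that, when the entropies of the inputs are fixed, the BSC and the BEC give the extreme entropies at the output. Problems with a second constraint were treated in \cite{ssz07} and, through the moments of the soft bit, in \cite{jaks}. Boczkowski \cite{bocz} replaced the single convolution by a polynomial in convolutions, with coefficients of either sign. The present paper concerns the limits of what can be known about such polynomials.

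\subsection{Notations}
A binary memoryless symmetric (BMS) channel is a mixture of BSCs with a random crossover probability $\epsilon\le 1/2$. We identify the channel with the law of $x=(1-2\epsilon)^2$. A \emph{channel} is thus a probability measure on $[0,1]$, and
\[
\mathrm{BSC}(\epsilon)=\delta_{(1-2\epsilon)^2},\qquad
\mathrm{BEC}(\epsilon)=\epsilon\delta_0+(1-\epsilon)\delta_1 .
\]
The channel $a\boxtimes b$ is the law of the product of independent samples of $a$ and $b$. Throughout, $\Phi$ is the entropy $H$ or the Bhattacharyya functional $B$:
\[
\Phi(a)=\int f_\Phi(\sqrt x)\,da(x),\qquad
f_H(X)=h_2\Big(\frac{1-X}{2}\Big),\qquad f_B(X)=\sqrt{1-X^2}.
\]
For a polynomial $\rho=\sum_\alpha\rho_\alpha X_1^{\alpha_1}\cdots X_s^{\alpha_s}$ we extend the convention of \cite{bocz} and put
\[
\Phi(\rho(a_1,\dots,a_s))=\sum_\alpha\rho_\alpha\,
\Phi\big(a_1^{\boxtimes\alpha_1}\boxtimes\dots\boxtimes a_s^{\boxtimes\alpha_s}\big),
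\]
the empty convolution being the perfect channel $\delta_1$. For $\Phi=H$ this is a linear combination of conditional entropies of parities of independent bits.

We fix $\phi_0\in(0,1)$ and call $a$ \emph{admissible} if $\Phi(a)=\phi_0$. Put
\[
C=1-\phi_0,\qquad q=f_\Phi^{-1}(\phi_0)^2\in(0,1).
\]
The admissible BSC is $\delta_q$, and the admissible BEC is $\mathrm{BEC}(\phi_0)$. We say that \emph{the BSC minimizes $\rho$} if $(\delta_q,\dots,\delta_q)$ minimizes $\Phi(\rho(a_1,\dots,a_s))$ over all tuples of admissible channels. The phrase \emph{the BEC maximizes $\rho$} is defined likewise.

\subsection{Motivation}
For one channel, the following is proved in \cite{bocz}.
\begin{thm}\label{prev}
If $\rho(X)$ is convex on $[0,q]$, then the BEC maximizes $\rho$.
\end{thm}
That paper suggests that the BSC is usually the minimizer, and leaves this open. It also proposes a numerical search over channels with two mass points.

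Polynomials with coefficients of both signs come from the area threshold \cite{kru}. They involve several channels as soon as different edges carry different densities, as in the check node part of the potential of a spatially coupled ensemble \cite{kymp}. One would like a criterion that is necessary as well as sufficient, or at least a procedure that settles each polynomial in turn.

\begin{question}
Is there an algorithm that, given $\rho$, decides whether the BSC minimizes $\rho$, or whether the BEC maximizes $\rho$?
\end{question}

The closest earlier work that we know concerns other classes of inequalities. Hatami and Norine \cite{hn} proved that linear inequalities between graph homomorphism densities are undecidable. We borrow their general plan, which is to represent integers by the points where a family of inequalities is tight and to penalize everything else. Li \cite{li} proved undecidability for conditional affine information inequalities, and the recent preprint \cite{bag} does so for unconditional linear ones; see also \cite{cones}.

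These information-theoretic results quantify over arbitrary joint laws on arbitrarily large alphabets, and they do not apply to our problem. Here the bits are independent and only single parities are considered. Without the constraint $\Phi(a)=\phi_0$, inequalities of this kind are in fact decidable (Proposition \ref{easy}).

\section{Results}
The answer to the question is negative. Recall that a set of positive integers is \emph{recursively enumerable} if an algorithm can list it, and that membership in some such sets is undecidable.

\begin{thm}\label{t1}
Let $\Phi$ be $H$ or $B$, let $\phi_0\in(0,1)$, and let $\cS$ be a recursively enumerable set of positive integers. There are $\rho^{(0)},\rho^{(1)},\rho^{(2)}\in\mathbb{Z}[X,Y,Z]$ such that, for every integer $k\ge1$,
\[
\text{the BSC minimizes }\ \rho_k=\rho^{(0)}+k\rho^{(1)}+k^2\rho^{(2)}
\quad\Longleftrightarrow\quad k\notin\cS .
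\]
In particular, for some $d_0$, no algorithm decides whether the BSC minimizes a given integer polynomial in three variables of degree at most $d_0$.
\end{thm}

\begin{thm}\label{t2}
With the same data, put $\phi_1=\Phi(\delta_q\boxtimes\delta_q)$. There are polynomials $\tilde\rho^{(0)},\tilde\rho^{(1)},\tilde\rho^{(2)}$ in four variables, with coefficients in $\mathbb{Q}(\phi_0,\phi_1)$, such that for every integer $k\ge1$,
\[
\text{the BEC maximizes }\ \tilde\rho^{(0)}+k\tilde\rho^{(1)}+k^2\tilde\rho^{(2)}
\quad\Longleftrightarrow\quad k\notin\cS .
\]
For $\Phi=B$ and $\phi_0=1/5$ we have $\phi_1=7/25$, and the coefficients can be taken to be integers.
\end{thm}

\begin{disc}
The three channels of Theorem \ref{t1} have different roles. The first is forced to be the BSC, and serves as the indeterminate of a power series. The second stores a candidate solution of a Diophantine equation in its weights. The third is tied to the other two by an algebraic relation, and the nonnegativity of its weights gives infinitely many inequalities on the candidate.

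The main difficulty is that $\Phi$ sees a channel only through its moments, and very different weights can have almost equal moments. We must show that approximate solutions never beat the BSC when there is no exact solution.

Section \ref{other} gives a sufficient condition for extremality and two decidable cases. Section \ref{shape} draws a consequence for numerical searches. We do not know whether two channels suffice in Theorem \ref{t1}, or whether Theorem \ref{t2} holds for $H$ with integer coefficients. We make no attempt to keep $d_0$ small.
\end{disc}

\section{Proofs}
From now on $\Phi$, $\phi_0$ and $\cS$ are fixed.

\subsection{Preliminary observations}
As in \cite{bocz}, write $f_\Phi(X)=1-\sum_{n\ge1}w_nX^{2n}$, where
\[
w_n=\frac{1}{2\ln 2\; n(2n-1)}\quad(\Phi=H),\qquad
w_n=\frac{\binom{2n}{n}}{(2n-1)4^n}\quad(\Phi=B).
\]
In both cases $\sum w_n=1$ and $w_n\ge 1/(4n^2)$. For a bounded sequence put $\av{x_n}=\sum_{n\ge1}w_nx_n$.

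The \emph{moments} $\gamma_{a,n}=\int x^n\,da$ are nonincreasing in $n$ and multiply under $\boxtimes$. Hence
\begin{equation}\label{exp}
\Phi(\rho(a_1,\dots,a_s))=\rho(1,\dots,1)-\av{\rho(\gamma_{a_1,n},\dots,\gamma_{a_s,n})}.
\end{equation}
A channel is admissible exactly when $\av{\gamma_{a,n}}=C$. The admissible BSC has moments $q^n$, and the admissible BEC has all moments equal to $C$.

If $\av{\eta_n}=0$ and $\sigma_n$ is bounded and nonincreasing, summation by parts gives
\begin{equation}\label{abel}
\av{\eta_n\sigma_n}=\sum_{N\ge1}(\sigma_N-\sigma_{N+1})\sum_{n\le N}w_n\eta_n .
\end{equation}
The next lemma is a stability version of the classical fact that the BSC minimizes $X^2$. Related comparisons of moments appear in \cite{jaks,bocz}.

\begin{lem}\label{rigid}
Let $a$ be admissible and $\eta_n=q^n-\gamma_{a,n}$. Then $\sum_{n\le N}w_n\eta_n\ge0$ for every $N$, and
\[
\av{|\eta_n|}\le K_0\av{q^{2n}-\gamma_{a,n}^2},\qquad K_0=\frac{2}{w_1q(1-q)^2}.
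\]
\end{lem}
\begin{proof}
By Jensen's inequality $\gamma_{a,n}^{1/n}$ is nondecreasing. So once $\eta_n$ is negative, it stays negative. Since $\av{\eta_n}=0$, the partial sums are nonnegative, and in particular $\eta_1\ge0$. Taking $\sigma_n=q^n+\gamma_{a,n}$ in (\ref{abel}) and keeping the term $N=1$ gives
\[
\av{q^{2n}-\gamma_{a,n}^2}\ge q(1-q)w_1\eta_1 .
\]
On the other hand $\eta_n\le q^n-\gamma_{a,1}^n\le\eta_1/(1-q)$. Therefore $\av{|\eta_n|}=2\av{\max(\eta_n,0)}\le2\eta_1/(1-q)$.
\end{proof}

\begin{notation}
For power series, $F\succeq G$ means that all coefficients of $F-G$ are nonnegative, and $[z^j]F$ is the coefficient of $z^j$. A series $u(z)\succeq0$ with $u(1)\le1$ defines the channel with mass $[z^j]u$ at $q^j$ and mass $1-u(1)$ at $0$. The moments of this channel are $u(q^n)$.

The estimates below involve a large integer $J$. A quantity is \emph{negligible} if its absolute value is at most $Ke^{-\kappa J^2}$ for constants $K,\kappa>0$. It is \emph{almost nonnegative} if its negative part is negligible. Negligibility is preserved under square roots, under multiplication by $e^{O(J)}$, and when $J$ is replaced by a comparable integer.

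All constants, including those in $O(\cdot)$ and in the phrase ``$J$ large'', may depend on the fixed data and on the constants in the hypotheses. They never depend on $k$, on the series or channels considered, on the index of a coefficient, or on the exponent $D$ introduced in Section \ref{pt1}.
\end{notation}

\subsection{A system of inequalities between power series}
By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{mat}, there is a nonzero $Q\in\mathbb{Z}[x_1,\dots,x_m]$ such that an integer $k\ge1$ belongs to $\cS$ if and only if $Q(k,x_2,\dots,x_m)=0$ has a solution in nonnegative integers. Put $\tilde Q(t_0,\dots,t_m)=t_0^{\deg Q}Q(t_1/t_0,\dots,t_m/t_0)$.

Consider the following system, whose unknowns $y,g,\Pi,t_0,\dots,t_m$ are power series in $T$:
\begin{align}
&1-F\succeq0\qquad\text{for }F\in\{y,g,t_0,\dots,t_m\},\label{s1}\\
&\pm\tilde Q(t_0,\dots,t_m)\succeq0,\qquad \pm(t_0-t_1/k)\succeq0,\label{s2}\\
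&\textstyle\sum_{j\ge0}(jt_0-t_i)\big((j+1)t_0-t_i\big)T^j\succeq0\qquad\text{for }1\le i\le m,\label{s3}\\
&\textstyle\sum_{j\ge0}\big(2^{-j}-g(1-jt_0)\big)T^j\succeq0,\label{s4}\\
&1+Tg\Pi-\Pi\succeq0,\label{s5}\\
&\textstyle\Pi-y\sum_{j\ge0}(1-jt_0)T^j\succeq0.\label{s6}
\end{align}
The first three lines express the Diophantine equation. The last three make $y$ extremely small when $t_0$ is small.

\begin{lem}\label{sys}
(a) If $k\in\cS$, the system has a solution with all coefficients in $[0,1]$ and $y(0)>0$.

(b) Let $k\notin\cS$ and let $J$ be large. Suppose that, up to order $J$, the coefficients of the unknowns are nonnegative and at most $e^{O(J)}$, and the coefficients of the left-hand sides are almost nonnegative. Then $y(0)$ is negligible.
\end{lem}
\begin{proof}
(a) Take a zero $(x_1,\dots,x_m)$ of $Q$ in nonnegative integers with $x_1=k$, and let $n=\max x_i$. Put
\[
t_0=1/n,\quad t_i=x_i/n,\quad g=2^{-n},\quad \Pi=\textstyle\sum_j g^jT^j,\quad y=g^n .
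\]
Line (\ref{s3}) holds because a product of two consecutive integers is nonnegative. For (\ref{s4}) and (\ref{s6}), use $g\le2^{-j}$ and $y\le g^j$ when $j<n$, and $1-jt_0\le0$ when $j\ge n$. The other lines are immediate.

(b) By (\ref{s1}), the series $y,g,t_i$ have constant terms at most $2$, and their coefficients of orders $1,\dots,J$ are negligible. Replacing these series by their constant terms preserves the hypotheses, so we do that.

Suppose $t_0>2/J$, and put $\nu_i=t_i/t_0\in[0,J]$. The coefficient of order $j=\lfloor\nu_i\rfloor$ in (\ref{s3}) shows that $(\nu_i-j)(j+1-\nu_i)$ is negligible. Thus $\nu_i$ is at negligible distance from an integer $x_i\in[0,J]$. By (\ref{s2}), $Q(\nu_1,\dots,\nu_m)$ is negligible. Hence the integer $Q(x_1,\dots,x_m)$ is negligible, so it is zero. Also $1-\nu_1/k$ is negligible. This gives first $k\le2J$ and then $x_1=k$, contrary to $k\notin\cS$.

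So $t_0\le2/J$. Let $j=\lfloor J/4\rfloor$, so that $1-jt_0\ge1/2$. Let $\varepsilon$ be a negligible bound for all the negative parts in the hypothesis. Line (\ref{s4}) gives $g\le2^{2-j}$. Line (\ref{s5}) gives by induction $[T^j]\Pi\le g^j+(j+1)\varepsilon$, which is negligible. Finally (\ref{s6}) gives $y\le2[T^j]\Pi+2\varepsilon$.
\end{proof}

\subsection{Storing the system in two channels}
List the unknowns as $F_0,\dots,F_r$, where $F_0=y$ and where $F_1,F_2$ are two spare unknowns that occur nowhere in the system. List the left-hand sides as $G_1,\dots,G_p$. In multi-index notation, for some $d\ge2$,
\[
G_l=\sum_{|\alpha|\le d}G_{l,\alpha}(T)F^\alpha .
\]
Here $[T^j]G_{l,\alpha}=O((j+1)^2)$. Moreover $(1-T)^3(2-T)G_{l,\alpha}$ is a rational polynomial in $T$ and $1/k$, of degree at most one in $1/k$.

Put
\[
e_0=0,\quad e_i=3(d+1)^{i-1}\ \ (1\le i\le r),\quad M=3(d+1)^r,\quad L=(p+1)M,
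\]
and $e(\alpha)=\sum\alpha_ie_i$. For $|\alpha|\le d$ we have $0\le e(\alpha)<M$, and $\alpha$ is determined by $e(\alpha)$ and $|\alpha|$. From now on $T=z^L/2$. The \emph{packing} of $F_0,\dots,F_r$ is the series
\[
U(z)=\sum_{i=0}^r z^{e_i}F_i(T).
\]
Using multinomial coefficients, define
\[
\Psi(z,U)=\sum_{l=1}^p\sum_{|\alpha|\le d}\binom{|\alpha|}{\alpha}^{-1}z^{lM-e(\alpha)}G_{l,\alpha}(T)\,U^{|\alpha|}.
\]
As a series in $z$ and $U$, it has coefficients with absolute sum $O(1)$. Every exponent of $z$ in it is a positive multiple of $3$.

Let $\mathcal I$ be the set of multiples of $3$ in $(0,L)$ that are not multiples of $M$; note that $3\in\mathcal I$. When $U$ is a packing, expanding $U^{|\alpha|}$ produces the exponents $lM-e(\alpha)+e(\alpha')$ with $|\alpha'|=|\alpha|$. Such an exponent lies in $\mathcal I$ unless $\alpha'=\alpha$. Therefore
\begin{equation}\label{split}
\Psi(z,U)=\sum_{l=1}^p z^{lM}G_l(T)+\sum_{i\in\mathcal I}z^i\Theta_i(T)
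\end{equation}
for some series $\Theta_i$.

Given an integer $K_1\ge1$, there is an integer $K_2$, independent of $k$, with the following property. Whenever the coefficients of $F_0,\dots,F_r$ lie in $[0,K_1]$, those of each $\Theta_i$ are bounded in absolute value by those of $(K_2-1)(1-T)^{-d-3}$. For $\delta>0$ define
\begin{gather*}
A_0=\frac{K_1}{1-T}\sum_{i=0}^r z^{e_i},\qquad
A_1=\frac{K_2}{(1-T)^{d+3}}\sum_{i\in\mathcal I}z^i,\\
R(z,U)=(1+z)(A_0-U)+\delta\big(A_1+\Psi(z,U)\big).
\end{gather*}
We first choose the parameters so that the constraint on $\Phi$ can be met.

\begin{lem}\label{norm}
There are an integer $K_1\ge1$, rationals $\delta,\lambda>0$ and rationals $\beta,\beta'\in(0,1)$ with the following property. For every $k$ and all series $F_i$ ($i\ne1,2$) with coefficients in $[0,1]$, there are constants $F_1,F_2\in[0,K_1]$ such that, with $U$ the packing, the series
\[
u=\beta+\lambda U,\qquad v=\beta'+\lambda R(z,U)
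\]
satisfy $\av{u(q^n)}=\av{v(q^n)}=C$, $u(1)<1$ and $v(1)<1$.
\end{lem}
\begin{proof}
Put $\tau_e=\av{q^{ne}}$ and $\xi=(F_1,F_2)$, and use the maximum norm on $\mathbb{R}^2$. Write
\[
\big(\av{U(q^n)},\av{R(q^n,U(q^n))}\big)=\mathcal A\xi+\zeta_0+\chi(\xi),
\]
where
\[
\mathcal A=\begin{pmatrix}\tau_{e_1}&\tau_{e_2}\\-\tau_{e_1}-\tau_{e_1+1}&-\tau_{e_2}-\tau_{e_2+1}\end{pmatrix},\qquad
\zeta_0=\big(0,\av{(1+q^n)A_0(q^n)}\big).
\]
By the Cauchy--Schwarz inequality $\tau_{e+1}/\tau_e$ is strictly increasing, so $\mathcal A$ is invertible.

Fix $K_1\ge2(4r+2)\|\mathcal A^{-1}\|$, and then $K_2$. Next fix $\delta$ so small that $\delta|A_1+\Psi(z,U)|\le1$ on $[0,1]$, for all $k$ and all packings of series with coefficients in $[0,K_1]$. The $F_i$ with $i\neq1,2$ contribute at most $2r$ to $U$ on $[0,1]$. Hence the continuous function $\chi$ has norm at most $4r+1$ on $[0,K_1]^2$.

Let $\xi^*$ be the center of this square, and let $\zeta$ be within distance $1$ of $\zeta^*=\mathcal A\xi^*+\zeta_0$. The map $\xi\mapsto\mathcal A^{-1}(\zeta-\zeta_0-\chi(\xi))$ sends the square into itself. By Brouwer's theorem it has a fixed point, at which $\mathcal A\xi+\zeta_0+\chi(\xi)=\zeta$.

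Given $\lambda$, choose rationals $\beta,\beta'$ such that $\zeta=(C-\beta,C-\beta')/\lambda$ is within distance $1$ of $\zeta^*$. This gives the two required averages. The numbers $\beta,\beta',u(1),v(1)$ are all $C+O(\lambda)$, so they lie in $(0,1)$ when $\lambda$ is small.
\end{proof}

These parameters stay fixed from now on. The whole system is now contained in the single series $R$.

\begin{lem}\label{pack}
(a) If $U$ is the packing of a solution of (\ref{s1})--(\ref{s6}) with coefficients in $[0,K_1]$, then $R(z,U)\succeq\delta z^3/(1-T)$.

(b) Let $k\notin\cS$ and let $J$ be large. Let $U\succeq0$ be any series with $U(1)=O(1)$. If the coefficients of $R(z,U)$ of orders $1,\dots,J$ are almost nonnegative, then $U(0)$ is negligible.
\end{lem}
\begin{proof}
(a) We have $A_0\succeq U$. The claim then follows from (\ref{split}) and the choice of $K_2$.

(b) Write $U_j=[z^j]U$. Let $\varepsilon$ be a negligible bound for the negative parts in the hypothesis. Let $\mathcal U=\{e_i+jL:0\le i\le r,\ j\ge0\}$ be the set of exponents of $A_0$. Let $\mu_j$ be the largest $U_i$ with $i\le j$ and $3\nmid i$, or $0$ if there is no such $i$.

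If $3\nmid j$, every product contributing to $[z^j]\Psi(z,U)$ has a factor $U_i$ with $i\le j-3$ and $3\nmid i$. Since $U(1)=O(1)$, this coefficient is $O(\mu_{j-3})$. If in addition $j-1\notin\mathcal U$, then $(1+z)A_0$ and $A_1$ have no term of order $j$. So for a constant $K\ge1$,
\begin{equation}\label{supp}
U_j+U_{j-1}\le K\mu_{j-3}+\varepsilon\qquad(j\le J,\ \ 3\nmid j,\ \ j-1\notin\mathcal U).
\end{equation}
This applies to every $j\equiv2\pmod3$ up to $J$, and gives $\mu_j\le K\mu_{j-3}+\varepsilon$ for these $j$. Hence $\mu_{J-2}\le e^{O(J)}\varepsilon$ is negligible. Applying (\ref{supp}) with $j\equiv1\pmod 3$ then shows that $U_i$ is negligible for every $i\le J-2$ outside $\mathcal U$.

Delete from $U$ all terms with exponents outside $\mathcal U$. Up to order $J-2$, the coefficients of $R(z,U)$ change negligibly. The new $U$ is the packing of series $F_i\succeq0$ with $[T^j]F_i=O(2^j)$, and by (\ref{split})
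\[
[z^{lM+jL}]R(z,U)=\delta2^{-j}[T^j]G_l .
\]
So Lemma \ref{sys}(b) applies with $\lfloor J/L\rfloor-2$ in place of $J$. It shows that $U(0)=y(0)$ is negligible.
\end{proof}

\subsection{From moments to coefficients}
The relation between $u$ and $v$ in Lemma \ref{norm} can be written $u+v=\Gamma(z,u)$, where
\[
\Gamma(z,Y)=Y+\beta'+\lambda R\Big(z,\frac{Y-\beta}{\lambda}\Big)=\sum_{i\ge0}\sum_{h=0}^d\Gamma_{i,h}z^iY^h .
\]
The term $-U$ in $R$ cancels the leading $Y$, so
\begin{equation}\label{causal}
\Gamma_{0,h}=0\ \text{ for }h\ge1,\qquad \|\Gamma\|:=\sum_{i,h}|\Gamma_{i,h}|=O(1).
\end{equation}
A general channel is not given by a power series. We now show that two channels whose moments nearly satisfy this relation can be rounded to power series that nearly satisfy it.

\begin{lem}\label{round}
Fix $n_0\ge1$. Let $N$ be large and $J=\lfloor\sqrt N/10\rfloor$. Let $b,c$ be channels whose moments $u_n,v_n$ satisfy
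\[
u_n+v_n-\Gamma(q^n,u_n)=O(q^{N/5})\qquad(n_0\le n\le N/2).
\]
Then there are series $\hat u,\hat v\succeq0$ with $\hat u(1),\hat v(1)\le1$ such that $\hat u(0)\ge u_N-q^{N/2}$ and the coefficients of $\hat u+\hat v-\Gamma(z,\hat u)$ of order at most $J$ are negligible.
\end{lem}
\begin{proof}
Let $S,S'$ be random variables in $[0,\infty]$ such that $q^S$ has law $b$ and $q^{S'}$ has law $c$. Write $[s]=\lfloor s+1/2\rfloor$ and $\|s\|=|s-[s]|$, with $[\infty]=\infty$ and $\|\infty\|=0$. Define
\[
\hat u=\sum_{j\ge0}\PP([S]=j)z^j,\qquad \hat v=\sum_{j\ge0}\PP([S']=j)z^j .
\]
Then $u_N=\EE q^{NS}\le\PP(S<1/2)+q^{N/2}$, which is the bound on $\hat u(0)$.

Let $S_1,\dots,S_d$ be independent copies of $S$, and put $S_{i,h}=i+S_1+\dots+S_h$. We have $q^{ni}u_n^h=\EE q^{nS_{i,h}}$. So for any function $\varphi(s)=\sum_{n_0\le n\le N/2}\varphi_nq^{ns}$, the hypothesis gives
\begin{equation}\label{test}
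\EE\varphi(S)+\EE\varphi(S')-\sum_{i,h}\Gamma_{i,h}\EE\varphi(S_{i,h})=O\Big(q^{N/5}\sum_n|\varphi_n|\Big).
\end{equation}
Note that $q^{N/5}\le q^{20J^2}$. Below, $\Sigma$ stands for any of $S$, $S'$ and the $S_{i,h}$ with $\Gamma_{i,h}\ne0$.

\emph{Step 1: concentration near the integers.} For an integer $n_1\ge n_0$, to be fixed shortly, put
\[
\omega(s)=q^{n_1s}\prod_{i=0}^{4J}(q^s-q^i)^2,\qquad
\Omega(s)=q^{n_1s}\prod_{i=0}^{4J}q^{2\min(s,i)} .
\]
Both vanish at $\infty$, and for finite $s$ their ratio is $\prod_{i=0}^{4J}(1-q^{|s-i|})^2$. The number $1-q^{\|s\|}$ lies between $(1-q)\|s\|$ and $\|s\|\ln(1/q)$. The product of the factors with $i\ne[s]$ lies between $\prod_{j\ge1}(1-q^{j-1/2})^4>0$ and $1$. For $s>4J$ we have $\omega(s)\le\Omega(s)\le q^{16J^2}$. Hence there is $K_3$, depending only on $q$, such that for all $s$
\begin{equation}\label{sand}
K_3^{-1}\Omega(s)\|s\|^2\le\omega(s)\le K_3\Omega(s)\|s\|^2+q^{16J^2}.
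\end{equation}

Put $\Delta(\Sigma)=\EE\big[\Omega(\Sigma)\|\Sigma\|^2\big]$. The function $\Omega$ is nonincreasing and satisfies $\Omega(s+1)\le q^{n_1}\Omega(s)$. Also $\|S_{i,h}\|^2\le h\sum_{l\le h}\|S_l\|^2$. It follows that
\begin{equation}\label{contr}
\Delta(S_{i,h})\le d^2q^{n_1}\Delta(S)
\end{equation}
when $i\ge1$. This also holds when $h=0$, since the left side is then zero. By (\ref{causal}), it holds whenever $\Gamma_{i,h}\ne0$.

Fix $n_1$ so that $K_3^2\|\Gamma\|d^2q^{n_1}\le1/2$ for all $k$. For large $N$ we have $n_1+8J+2\le N/2$, so (\ref{test}) applies to $\omega$. The coefficients of $\omega$ have absolute sum at most $4^{4J+1}$. With (\ref{sand}) and (\ref{contr}) we obtain
\[
\Delta(S)+\Delta(S')\le\tfrac12\Delta(S)+O(q^{16J^2}).
\]
Consequently, uniformly in $\Sigma$,
\begin{equation}\label{conc}
\Delta(\Sigma)=O(q^{16J^2}),\qquad \EE\omega(\Sigma)=O(q^{16J^2}).
\end{equation}
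For $s\le J+1$ we have $\Omega(s)\ge q^{(n_1+8J+2)(J+1)}=q^{8J^2}e^{-O(J)}$. Thus
\begin{equation}\label{near}
\EE\big[\|\Sigma\|^2\,\mathbf 1\{\Sigma\le J+1\}\big]\ \text{ is negligible.}
\end{equation}

\emph{Step 2: reading one coefficient.} Fix $0\le j\le J$ and put
\[
\varphi(s)=q^{n_1(s-j)}\prod_{0\le i\le 4J,\ i\ne j}\Big(\frac{q^s-q^i}{q^j-q^i}\Big)^2 .
\]
Since $|q^j-q^i|\ge(1-q)q^j$ for $i\neq j$, the constant $q^{n_1j}\prod_{i\ne j}(q^j-q^i)^2$ is at least $q^{8J^2}e^{-O(J)}$. So $\sum|\varphi_n|\le q^{-8J^2}e^{O(J)}$, and the error in (\ref{test}) is negligible.

If $[s]\ne j$, then $|q^s-q^j|\ge(1-\sqrt q)q^j$, so that $0\le\varphi(s)\le q^{-8J^2}e^{O(J)}\omega(s)$. If $[s]=j$, each of the $O(J)$ factors of $\varphi$ is $1+O(\|s\|)$, so that $|\varphi(s)-1|\le e^{O(J)}\|s\|$. By (\ref{conc}), (\ref{near}) and the Cauchy--Schwarz inequality, $\EE\varphi(\Sigma)-\PP([\Sigma]=j)$ is negligible. Hence (\ref{test}) shows that
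\[
[z^j](\hat u+\hat v)-\sum_{i,h}\Gamma_{i,h}\PP([S_{i,h}]=j)
\]
is negligible.

It remains to compare the events $[S_{i,h}]=j$ and $i+[S_1]+\dots+[S_h]=j$. Each implies $S_l\le J+1$ for all $l\le h$. They agree when $\|S_l\|<1/(2d)$ for all $l\le h$. By (\ref{near}) and Markov's inequality, their probabilities differ negligibly. The second probability is $[z^j](z^i\hat u^h)$, which completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}\label{pt1}
With $T=X^L/2$, put
\[
E(X,Y,Z)=(1-T)^{d+3}(2-T)\big(Y+Z-\Gamma(X,Y)\big).
\]
This is a rational polynomial in $X,Y,Z$ and $1/k$, of degree at most one in $1/k$. For $X\in[0,1]$ the prefactor lies between two positive constants. For an odd integer $D\ge3$ put
\[
P_k(X,Y,Z)=(Y-X)^2\,E(X,Y,Z)^2\,\big(2X-(Y-\beta)^D\big).
\]

\begin{lem}\label{core}
For every sufficiently large odd $D$, the following hold for all $k\ge1$.

(a) If $k\in\cS$, then $\av{P_k(q^n,\gamma_{b,n},\gamma_{c,n})}<0$ for some admissible $b,c$.

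(b) If $k\notin\cS$, then $\av{P_k(q^n,\gamma_{b,n},\gamma_{c,n})}\ge0$ for all channels $b,c$.
\end{lem}
\begin{proof}
(a) Take the solution of Lemma \ref{sys}(a), and form $u,v$ by Lemma \ref{norm}. Then $u\succeq0$ and $u(0)>\beta$. By Lemma \ref{pack}(a), $v\succeq0$ and $[z^{3+jL}]v>0$ for all $j\geq0$. Choose $N$ such that $u(q^n)>q^n$ and $(u(q^n)-\beta)^D>2q^n$ for all $n\ge N$.

There is a nonzero real polynomial $\Xi$, using only the monomials $z^{3+jL}$, such that
\[
\Xi(q^n)=0\ \ (1\le n<N),\qquad \av{\Xi(q^n)}=0 .
\]
Indeed, these are finitely many linear conditions on an infinite-dimensional space. After scaling $\Xi$ down, we have $v+\Xi\succeq0$ and $v(1)+\Xi(1)<1$.

Let $b,c$ be the channels defined by $u$ and $v+\Xi$. Both are admissible, and $E(q^n,\gamma_{b,n},\gamma_{c,n})$ is a positive multiple of $\Xi(q^n)$. So the terms of the average vanish for $n<N$ and are nonpositive for $n\ge N$. Some are negative, because $\Xi$ has finitely many zeros.

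(b) Suppose that the average is negative. Write $u_n,v_n$ for the moments of $b,c$, and $E_n=E(q^n,u_n,v_n)$. Some term is negative, so there is a first index $N$ with
\begin{equation}\label{first}
(u_N-\beta)^D>q^N .
\end{equation}
Since $q^N<(1-\beta)^D$, we can make $N$ as large as we wish by taking $D$ large.

For $n\ge N$ we have $(u_n-\beta)^D\le(u_{N-1}-\beta)^D\le q^{N-1}$, because $D$ is odd. So the terms with $n\ge N$ sum to at least $-O(q^N)$. For $n<N$ the last factor of $P_k$ is at least $q^n$. As the total is negative,
\[
w_nq^n(u_n-q^n)^2E_n^2=O(q^N)\qquad(n<N).
\]
Fix $n_0$ with $q^{n_0}\le\beta/2$. For $n_0\le n\le N/2$ we have $u_n\ge u_N>\beta$, so $u_n-q^n\ge\beta/2$. Using $w_n\ge1/(4n^2)$, we get $E_n=O(Nq^{N/4})=O(q^{N/5})$ in this range.

Lemma \ref{round} now provides $\hat u$ and $\hat v$. By (\ref{first}), for large $N$,
\[
\hat u(0)-\beta\ge q^{N/D}-q^{N/2}\ge\tfrac12q^{N/D}.
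\]
Hence $U=(\hat u-\beta)/\lambda$ satisfies $U\succeq0$ and $U(1)\le1/\lambda$. Moreover
\[
\lambda R(z,U)=\Gamma(z,\hat u)-\hat u-\beta' .
\]
In orders $1,\dots,J$, the coefficients of this series differ negligibly from those of $\hat v\succeq0$. By Lemma \ref{pack}(b), $U(0)$ is negligible. Since $J^2$ is comparable to $N$, we conclude that
\[
q^{N/D}\le Ke^{-\kappa N},
\]
where $K,\kappa>0$ do not depend on $D$, $k$, $b$ or $c$. For large $D$ we have both $\ln(1/q)/D\le\kappa/2$ and $e^{\kappa N/2}>K$. This is a contradiction.
\end{proof}

Fix such a $D$, also large enough that $(1-\beta)^D\le C$. Choose an integer $\Lambda$ with $\Lambda\ge K_0|\partial P_k/\partial X|$ on $[0,1]^3$ for all $k$. If $k\notin\cS$, Lemmas \ref{rigid} and \ref{core}(b) give, for admissible $a$ and all $b,c$,
\begin{equation}\label{pen}
\av{P_k(\gamma_{a,n},\gamma_{b,n},\gamma_{c,n})}\ge-\Lambda\av{q^{2n}-\gamma_{a,n}^2}.
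\end{equation}

Consider $\rho=\Lambda X^2-P_k$. By (\ref{exp}), minimizing $\Phi(\rho(a,b,c))$ means maximizing $\av{\rho(\gamma_{a,n},\gamma_{b,n},\gamma_{c,n})}$. At $a=b=c=\delta_q$ the factor $(Y-X)^2$ vanishes, so this average equals $\Lambda\av{q^{2n}}$. If $k\notin\cS$, then (\ref{pen}) says that this is the maximum. If $k\in\cS$, then $a=\delta_q$ and the channels of Lemma \ref{core}(a) give a larger value.

Finally, multiplying $\rho$ by $k^2$ and by a fixed positive integer gives a polynomial $\rho_k$ of the stated form.\hfill$\square$

\subsection{Proof of Theorem \ref{t2}}
We add a fourth channel, whose purpose is to make the BEC tie with the previous optimum. We need one more estimate.

\begin{lem}\label{switch}
For every $A\ge1$ there is an integer $K_4$ such that the moments $\ell_n=\int x^n\,d\nu$ of every signed measure $\nu$ on $[0,1]$ of total variation at most $A$ satisfy
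\[
\av{\ell_n^2}-\av{\ell_n}^2\le K_4\av{\ell_n^2(1-\ell_n)^2}.
\]
\end{lem}
\begin{proof}
Otherwise there is a sequence of such measures along which the left side is positive and $\theta=\av{\ell_n^2(1-\ell_n)^2}$, divided by the left side, tends to $0$. In particular $\theta\to0$. Pass to a weakly convergent subsequence.

The moments of the limit lie in $\{0,1\}$ and converge to its mass at $1$, so they are eventually constant. Replacing each $\nu$ by $\delta_1-\nu$ and $A$ by $A+1$ if necessary, we may assume that they are eventually $0$. By the Weierstrass theorem the limit is then concentrated at $0$. So along the sequence, $\ell_n\to0$ for each $n\ge1$.

Let $N\le\infty$ be the first index with $\ell_N\ge1/2$. Then $N\to\infty$, and $\sum_{n<N}w_n\ell_n^2\le4\theta$. Suppose $N$ is finite and large. Since $x^n(1-x)\le1/n$, we have $|\ell_{n+1}-\ell_n|\le A/n$. Thus $\ell_n\in[1/4,3/4]$ for $N\le n\le(1+\frac1{8A})N$. These indices carry at least a fixed positive fraction of $\sum_{n\ge N}w_n$, because $w_n$ is asymptotic to a multiple of $n^{-2}$ or of $n^{-3/2}$. Hence $\sum_{n\ge N}w_n\ell_n^2=O(\theta)$.

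In all cases $\av{\ell_n^2}=O(\theta)$, a contradiction.
\end{proof}

Put $C_2=\av{q^{2n}}=1-\phi_1$ and $V=C_2-C^2>0$, and define
\[
\ell(X,W)=\frac{W-C-\phi_0(X^2-C_2)}{\phi_0V}.
\]
Let $a,b,c,a'$ be admissible, and put $\ell_n=\ell(\gamma_{a,n},\gamma_{a',n})$ and $\bar\ell=\av{\ell_n}$. Then
\begin{equation}\label{lbar}
V\bar\ell=\av{q^{2n}-\gamma_{a,n}^2}\ge0,\qquad V(1-\bar\ell)=\av{(\gamma_{a,n}-C)^2}\ge0 .
\end{equation}
The $\ell_n$ are the moments of a linear combination of $a'$, $\delta_1$ and $a\boxtimes a$ with fixed coefficients. Take the corresponding $K_4$ from Lemma \ref{switch}, and put $\psi(t)=t(1-t)+K_4t^2(1-t)^2$. The lemma gives
\begin{equation}\label{psi}
\av{\psi(\ell_n)}\ge\bar\ell(1-\bar\ell)\ge\tfrac12\min(\bar\ell,1-\bar\ell).
\end{equation}

Since $(1-\beta)^D\le C$, we have $P_k\ge0$ on the part of $[0,1]^3$ where $X\ge C/2$. After enlarging $\Lambda$, we therefore have $P_k\ge-\Lambda(X-C)^2$ on $[0,1]^3$ for all $k$. Consider
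\[
\tilde\rho(X,Y,Z,W)=P_k(X,Y,Z)+2\Lambda V\,\psi(\ell(X,W)).
\]
As $\ell(C,C)=1$, we have $\tilde\rho(C,C,C,C)=0$. By (\ref{exp}), the BEC maximizes $\tilde\rho$ exactly when the average of $\tilde\rho$ is nonnegative for all admissible quadruples.

Let $k\notin\cS$. By (\ref{pen}), the bound $P_k\ge-\Lambda(X-C)^2$ and (\ref{lbar}), the average of $P_k$ is at least $-\Lambda V\min(\bar\ell,1-\bar\ell)$. By (\ref{psi}), the average of $\tilde\rho$ is nonnegative.

Let $k\in\cS$. Take $a=\delta_q$, and take $b,c$ from Lemma \ref{core}(a). The series $C-\phi_0C_2+\phi_0z^2$ has nonnegative coefficients with sum at most $1$, and it defines an admissible channel $a'$. Then $\ell_n=0$ for all $n$, so the average of $\tilde\rho$ is negative.

Multiplying by $k^2$ gives the stated form. For $\Phi=B$ and $\phi_0=1/5$, we have $q=24/25$ and $\phi_1=\sqrt{1-q^2}=7/25$.\hfill$\square$

\section{Other Cases}\label{other}
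The following facts use only standard arguments. We record them to show where the undecidability begins. The first is an instance of the majorization inequality of Fan and Lorentz \cite{fl}. The other two use Tarski's theorem \cite{tarski} that the first-order theory of the real field is decidable.

\begin{prop}\label{easy}
(i) If all second partial derivatives of $\rho$ are nonnegative on $[0,q]^s$, then the BSC minimizes $\rho$ and the BEC maximizes $\rho$.

(ii) For integer $\rho$ in any number of variables, it is decidable whether $\Phi(\rho(a_1,\dots,a_s))\ge0$ holds for all channels, admissible or not.

(iii) For $\Phi=B$, rational $\phi_0$ and integer $\rho$ in one variable, both extremality questions are decidable.
\end{prop}
\begin{proof}
(i) For admissible $a$, the sequences $q^n-\gamma_{a,n}$ and $\gamma_{a,n}-C$ have average zero and nonnegative weighted partial sums. For the first this is Lemma \ref{rigid}, and the second is nonincreasing. Interpolate linearly from the moments of the BEC to those of $(a_1,\dots,a_s)$, and then to those of the BSC. Along the way, each coordinate stays in $[0,q]$ and is nonincreasing in $n$. So each $\partial_i\rho$ is nonincreasing in $n$. By (\ref{abel}) the average of $\rho$ has a nonnegative derivative along the path, and (\ref{exp}) gives the claim.

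(ii) BECs realize every constant sequence of moments in $[0,1]$. By (\ref{exp}), the inequality is therefore equivalent to $\rho\le\rho(1,\dots,1)$ on $[0,1]^s$.

(iii) We may assume $\deg\rho\ge2$. By weak compactness some admissible $a$ maximizes $\av{\rho(\gamma_{a,n})}$. The admissible set is convex, so $a$ also maximizes over it the integral of $x\mapsto\av{\rho'(\gamma_{a,n})x^n}$. Since $0<C<1$, there are Lagrange multipliers $\mu_0,\mu_1$ such that
\[
-\mu_0+\sum_{n\ge1}w_n\big(\rho'(\gamma_{a,n})-\mu_1\big)x^n
\]
vanishes on the support of $a$. Unless $a$ is the BEC, its moments decrease strictly. This series is then nonzero and its coefficients change sign at most $\deg\rho$ times. By Descartes' rule it has at most $\deg\rho$ zeros in $(0,1)$.

The same applies to $-\rho$. So only channels with at most $\deg\rho+2$ mass points need to be compared. For $B$, this comparison is a first-order statement over the real field.
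\end{proof}

\section{An application: the shape of extremal densities}\label{shape}
For a linear functional under one linear constraint, Carath\'eodory's principle reduces the search to channels with two mass points. This is the basis of the numerical method proposed in \cite{bocz}. For polynomials in three channels, no such reduction exists, even with a bound that depends on the degree.

\begin{cor}
Let $\Phi$ be $H$ or $B$, and let $\phi_0\in(0,1)$. There is $d_1$ with the following property. For every $m\geq1$ there is an integer polynomial $\rho$ in three variables, of degree at most $d_1$, such that
\begin{itemize}
\item the BSC minimizes $\Phi(\rho(a,b,c))$ among admissible channels with at most $m$ mass points each;
\item the BSC does not minimize it among all admissible channels.
\end{itemize}
\end{cor}
\begin{proof}
Apply Theorem \ref{t1} to the set of even positive integers, and use the same formula to define $\rho_k$ for real $k$. Let $\mathcal K_m$ be the set of real $k$ for which some admissible triple, with at most $m$ mass points in each channel, gives a strictly smaller value than the BSC.

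This set is first-order definable, with real parameters, in the real field with exponentiation. By Wilkie's theorem \cite{wilkie}, every such subset of $\mathbb{R}$ is a finite union of points and intervals. Since $\mathcal K_m$ contains no odd positive integer, it is bounded above. So $\rho=\rho_k$ has both properties for every sufficiently large even $k$.
\end{proof}

\end{document}
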